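# Lower bounds for the level error of the zero-frequency goodness-of-fit test for power series distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit test comparing the observed and fitted proportions of zeros is considered for power series families which give positive mass to 0, 1 and 2. Its level error is measured uniformly on a compact parameter interval. No randomization is allowed, but the critical value may be any function of the sample mean which stays between fixed positive bounds. With the normal or the parametric bootstrap critical value, the error has exact order $n^{-1/2}$. A recursive choice reduces it to $\exp(-cn^{1/3}\log^{2/3}n)$. The main result is that this rate is optimal, apart from the constant $c$, for almost every family obtained by an arbitrarily small random perturbation of the weights of a given one. For each fixed family, the weaker lower bound $\exp(-C\sqrt n\log n)$ is proven for almost every nominal level.

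## 1 Introduction

The frequency of zeros is among the first features checked when a count model is fitted. In the Poisson case, comparing it with its fitted value gives the score test of van den Broek (1995). Di Noia et al. (2021) derived such a test for general one-parameter families from a distance between probability generating functions. They proved that the statistic is asymptotically normal and studied its actual level by simulation for the shifted Borel, Geometric and Bell families. Their limit theorem comes without a rate, and it leaves open how much could be gained by changing the critical value.

These three families are of power series type, so the sample total is sufficient and a conditional test can be made exact by randomization (Tocher, 1950). Without randomization, discreteness produces errors of order $n^{-1/2}$ (Esseen, 1945), and many remedies have been proposed (see Agresti, 2001). Korn (1987) extracted the randomization from the data. For sums of lattice means and weighted lattice sums, Decrouez and Hall (2013) and Bobkov (2018) obtained errors of order $n^{-1+\varepsilon}$ under Diophantine conditions. In approximation theory, Güntürk and Li (2021) reached any fixed polynomial rate with quantized coefficients in the Bernstein basis. We know of no earlier result determining the best accuracy of a non-randomized test whose critical value is a free function of a discrete sufficient statistic.

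In this paper that problem is studied for the zero-frequency test, on a compact parameter interval and with critical values between fixed positive bounds. Write
$$\omega_n=n^{1/3}(\log n)^{2/3}.$$
The normal and bootstrap critical values are shown to have an error of exact order $n^{-1/2}$, whereas an error $e^{-c\omega_n}$ is attainable with the same limiting power. The main result is a matching lower bound $e^{-C\omega_n}$. It holds for all critical functions and all nominal levels, for almost every family in a random perturbation of any given one. For a prescribed family only $e^{-C\sqrt n\log n}$ is obtained, for almost every level.

Two tools are borrowed. The upper bound uses sigma-delta quantization (Daubechies and DeVore, 2003) with the filters of Güntürk (2003), and sums by parts as in Güntürk and Li (2021). The lower bound uses Szegő's idea that a discretely valued sequence with a spectral gap is predictable from its past (see Borichev, Sodin and Weiss, 2017, Lemma 3). The usual entropy bounds for quantization do not apply, since they need a large class of targets and here the target is a constant. Instead, we prove that very accurate tests are few, and that each of them is accurate for very few families.

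Section 2 sets out the notation and some local estimates. The usual critical values are examined in Section 3 and the recursive ones in Section 4. The lower bounds are proven in Section 5. Section 6 specializes the results to some families, and Section 7 discusses their scope.

## 2 Preliminaries

Let $A(\zeta)=\sum_{k\ge0}a_k\zeta^k$ have radius of convergence $R>0$, with $a_k\ge0$ and $a_0a_1a_2>0$. Consider the family
$$p_\theta(k)=a_k\theta^k/A(\theta),\qquad 0<\theta<R .$$
The mean $\mu(\theta)$ is increasing. Denote by $\psi(\mu)$ and $v(\mu)$ the probability of zero and the variance. Then $\psi'=\mathrm{Cov}[X,I_{\{X=0\}}]/v=-\mu\psi/v$ and
$$\sigma^2=\mathrm{Var}[\psi'X-I_{\{X=0\}}]=\psi(1-\psi)-\mu^2\psi^2/v>0 .$$
If $S_n$ is the total and $N_n$ the number of zeros in a sample of size $n$, the statistic of Di Noia et al. (2021) is
$$Z_n=\frac{n\psi(S_n/n)-N_n}{\sqrt n\,\sigma(S_n/n)},$$
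with $Z_n=0$ when this is undefined.

Fix an integer $K\ge2$ and a non-degenerate compact interval $I\subset\,]0,R[$. A *calibration* is any sequence $x=(x_s)_{s\ge0}$ in $[1/K,K]$, possibly depending on $n$. Its level function, its error and the best attainable error are
$$\Lambda_x(\theta)=P_\theta(|Z_n|>x_{S_n}),\qquad e_n(x,\alpha)=\sup_{\theta\in I}|\Lambda_x(\theta)-\alpha|,\qquad e_n^*(\alpha)=\inf_x e_n(x,\alpha).$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\beta(y)=2(1-\Phi(y))$ and $z=\beta^{-1}(\alpha)$. In Sections 3 and 4 it is assumed that $1/K<z<K$.

Choose non-degenerate compact intervals $I''\subset I'\subset I\subset I^+$ in $]0,R[$, each in the interior of the next, and set
$$J_n=\{s\in\mathbb N_0: s/n\in\mu(I')\},\qquad J_n^+=\{s\in\mathbb N_0: s/n\in\mu(I^+)\}.$$
By Chernoff's bound, $P_\theta(S_n\notin J_n^+)\le Ce^{-cn}$ on $I$ and $P_\theta(S_n\notin J_n)\le Ce^{-cn}$ on $I''$. Here and below $c,C$ are positive constants which may change from line to line, and $n$ is large.

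Let $P_n(s,m)$ be the probability mass function of $(S_n,N_n)$, and put
$$\xi=\frac{s-n\mu}{\sqrt{nv}},\qquad \eta=\frac{n\psi+\psi'\cdot(s-n\mu)-m}{\sqrt n\,\sigma},$$
where all functions are evaluated at the true mean. The local Edgeworth expansion (Bhattacharya and Ranga Rao, 1976, Theorem 22.1) states that
$$P_n(s,m)=\frac{\varphi(\xi)\varphi(\eta)}{n\sigma\sqrt v}\Big(1+\frac{Q_1(\xi,\eta)}{\sqrt n}+\frac{Q_2(\xi,\eta)}{n}\Big)+O(n^{-5/2}),\tag{1}$$
where $Q_1,Q_2$ are polynomials and $Q_1$ is odd. It applies because $(X,I_{\{X=0\}})$ charges $(0,1),(1,0),(2,0)$, whose differences generate $\mathbb Z^2$.

The Fourier proof of (1) is uniform over any class of laws with a common bound on an exponential moment and a common positive lower bound on these three masses. The constants below share this uniformity.

By sufficiency, $\ell_s(y)=P(|Z_n|>y\mid S_n=s)$ is free of $\theta$. Let $k_s(y)$ be the number of integers in $[m_s^-(y),m_s^+(y)]$, where
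$$m_s^\pm(y)=n\psi(s/n)\pm y\sqrt n\,\sigma(s/n).$$
Finally, let $\nabla P(s,m)=P(s-1,m)-P(s,m)$.

**Proposition 2.1.** *Uniformly in $s\in J_n^+$, $y\in[1/K,K]$ and $\theta\in I^+$:*

1. *$P(N_n=m\mid S_n=s)\ge c/\sqrt n$ whenever $|Z_n|\le K+1$ at $(s,m)$;*
2. *$\ell_s(y)=\beta\Big(\dfrac{k_s(y)}{2\sqrt n\,\sigma(s/n)}\Big)+O(n^{-1})=\beta(y)+O(n^{-1/2})$;*
3. *$\|\nabla^jP_n\|_1\le(Cj/n)^{j/2}$ for $1\le j\le n$.*

*Proof.* Use the parameter with mean $s/n$, so that $\xi=0$ and $\eta=Z_n$. The univariate version of (1) gives $P(S_n=s)=(2\pi nv)^{-1/2}(1+O(1/n))$. Hence, with $h=1/(\sqrt n\sigma)$ and $\eta$ bounded,
$$P(N_n=m\mid S_n=s)=h\varphi(\eta)\big(1+Q_1(0,\eta)/\sqrt n\big)+O(n^{-3/2}),$$
which proves part 1.

The accepted values of $\eta$ form a grid of $k_s(y)$ points with mesh $h$, whose centre is $O(h)$. On summing over them, the odd term contributes $O(1/n)$. By the midpoint rule the main term gives $1-\beta(hk_s(y)/2)+O(h^2)$. This proves part 2.

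For part 3, the law of $(X,I_{\{X=0\}})$ is a mixture in which the uniform law on $\{(1,0),(2,0)\}$ has weight $c$. If $k$ summands come from this component, the conditional norm of the first difference is at most twice the largest Binomial$(k,1/2)$ probability, hence at most $2/\sqrt{k+1}$. Averaging over $k$ gives $\|\nabla P_n\|_1\le C/\sqrt n$. Now split the sample into $j$ blocks of size at least $\lfloor n/j\rfloor$ and apply one difference to each factor of the convolution. ∎

## 3 The usual critical values

The parametric bootstrap takes as $x_s$ the $(1-\alpha)$-quantile of $|Z_n|$ under the law with mean $s/n$. We truncate it to $[1/K,K]$ and replace it by $z$ when it is undefined.

**Proposition 3.1.** *Let $x$ be the bootstrap calibration, or suppose that $|x_s-x_{s'}|\le B|s-s'|/n$ for all $s,s'$, with $B$ free of $n$. Then $\liminf_n\sqrt n\,e_n(x,\alpha)>0$. For the bootstrap and for $x_s\equiv z$, also $e_n(x,\alpha)=O(n^{-1/2})$.*

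*Proof.* Let $G_\mu(y)=P(|Z_n|>y)$ under the mean $\mu$. Proposition 2.1, used on a larger interval, gives $G_\mu(y)=\beta(y)+O(n^{-1/2})$ on $\mu(I^+)$. Thus the bootstrap satisfies $x_s=z+O(n^{-1/2})$ on $J_n^+$, and both upper bounds follow from Proposition 2.1.

The functions $\psi$ and $\sigma$ are analytic. The first is not affine, because $(1-\psi)/\mu$ is less than 1 and tends to 1 as $\mu\to0$. The second is not constant, because it tends to 0. Hence there is $\mu_0$ in the interior of $\mu(I)$ such that
$$\psi'(\mu_0)=\nu/q\ \text{ is rational},\qquad \psi''(\mu_0)\ne0,\qquad\sigma'(\mu_0)\ne0 .$$
Suppose that $\sqrt n\,e_n\to0$ along a subsequence. Put $s_n(t)=\lfloor n\mu_0+t\sqrt n\rfloor$ and $b_n(t)=\sqrt n(x_{s_n(t)}-z)$. We claim that, for some $B'$,
$$|b_n(t)|\le C(1+|t|),\qquad |b_n(t)-b_n(t')|\le B'|t-t'|+o(1).\tag{2}$$
The first bound is meant for $s_n(t)\in J_n^+$, and the second locally uniformly for $t,t'\ge B'$.

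In the Lipschitz case the level at $\mu_0$ equals $\beta(x_{s_n(0)})+O(n^{-1/2})$. So $b_n(0)$ is bounded and (2) follows.

For the bootstrap only the second bound needs proof. The laws of $S_n$ under two means differ by at most $C\sqrt n|\mu-\mu'|$ in total variation, and $\ell_s-\beta=O(n^{-1/2})$. Therefore
$$|G_\mu(y)-G_{\mu'}(y)|\le C|\mu-\mu'|+Ce^{-cn}.\tag{3}$$
Let $y=z+O(n^{-1/2})$ and $\mu=s_n(t)/n$. Consider the multiples $s=n\mu_0+\tau\sqrt n$ of $q$ with $\tau\in[t,t+1]$, each of which has probability at least $c/\sqrt n$. For these $s$, modulo 1,
$$m_s^+(y)=\gamma+f(\tau)+o(1),\qquad f(\tau)=\tfrac12\psi''(\mu_0)\tau^2+z\sigma'(\mu_0)\tau,$$
with $\gamma$ free of $s$.

For large $t$, $|f'|$ varies on $[t,t+1]$ between some $\Gamma\ge2$ and $2\Gamma$. By a change of variable, the number of integers in $]\gamma+f(\tau),\gamma+f(\tau)+l]$ then has average at least $l/4$ over $\tau$. Part 1 of Proposition 2.1 gives, for bounded $h\ge0$ and with $c$ free of $t$,
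$$\sqrt n\,\big(G_\mu(y)-G_\mu(y+h/\sqrt n)\big)\ge ch-o(1).$$
Together with (3) and the definition of a quantile, this proves (2).

Now put $g_n(t)=k_s(x_s)-2z\sqrt n\,\sigma(s/n)$ at $s=s_n(t)$. By (2), $|g_n(t)|\le C(1+|t|)$, so along a subsequence $g_n$ converges weakly on compact sets to some $g$. Part 2 of Proposition 2.1 gives, locally uniformly,
$$\sqrt n\,(\ell_s(x_s)-\alpha)=-\varphi(z)g_n(t)/\sigma(\mu_0)+o(1),$$
and the left side is $O(1+|t|)$. Evaluating the level at the means $\mu_0+u/\sqrt n$ yields
$$\int g(t)\,\varphi\big((t-u)/\sqrt{v(\mu_0)}\big)\,dt=0\qquad\text{for all }u .$$
By the uniqueness of Laplace transforms, $g=0$ almost everywhere.

On the other hand, by (2) we may assume that $b_n\to b$ locally uniformly on $[B',\infty[$, with $b$ Lipschitz. At $s=s_n(t)$,
$$q\,m_s^\pm(x_s)-\nu s=\gamma_n^\pm+q\Big[\tfrac12\psi''(\mu_0)t^2\pm\big(z\sigma'(\mu_0)t+\sigma(\mu_0)b(t)\big)\Big]+o(1),$$
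and we may assume that the fractional parts of the constants $\gamma_n^\pm$ converge. Both brackets are strictly monotone for large $t$. So there is a fixed interval of values of $t$ on which each left side stays strictly between two consecutive integers.

On this interval $k_s(x_s)$ is periodic in $s$ with period $q$. Hence $g(t)$ equals a constant minus $2z\sigma'(\mu_0)t$ there, a contradiction. ∎

## 4 Recursive critical values

The lattice error made at one value of the total can be compensated at the following ones.

**Proposition 4.1.** *For every $\varepsilon\in\,]0,1/2[$ and all large $n$ there is a calibration with*
$$\sup_s|x_s-z|\le Cn^{\varepsilon-1/2},\qquad e_n(x,\alpha)\le e^{-c\omega_n}.$$

*Proof.* We first recall the filter of Güntürk (2003), with the bounds needed here. For a polynomial, $\|\cdot\|_1$ is the sum of the moduli of its coefficients. Given $r\ge1$, put $n_j=j^2+1$ for $0\le j<r$ and
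$$h_j=\prod_{i\ne j}\frac{n_i}{n_i-n_j},\qquad F(\zeta)=1-\sum_jh_j\zeta^{n_j}.$$
Lagrange interpolation at 0 shows that $F=(1-\zeta)^rG$ for a polynomial $G$.

Since $\prod_{i\ge1}(1+i^{-2})<4$, we have $|h_0|\le4$. For $j\ge1$,
$$\prod_{i\ne j}|n_i-n_j|=\tfrac12(r-1-j)!\,(r-1+j)!\ge\tfrac12(r-1)!^2,$$
so $|h_j|\le8/(j^2+1)$. Thus $\|F\|_1\le14$. The degree of $G$ is at most $r^2-r$ and $|G_k|\le14\binom{k+r-1}{r-1}$. Hence $\|G\|_1\le14\binom{r^2}{r}\le14(er)^r$.

Let $\lambda=\lfloor\varepsilon\log n/\log14\rfloor$ and $F^\lambda=\sum_{j\ge0}H_j\zeta^j$, so that $H_0=1$ and $\sum|H_j|\le n^\varepsilon$. Outside $J_n^+$ set $x_s=z$ and $w_s=0$. For $s\in J_n^+$, in increasing order, define
$$\alpha_s=\alpha+\sum_{j\ge1}H_jw_{s-j},\qquad x_s=\beta^{-1}(\alpha_s),\qquad w_s=\ell_s(x_s)-\alpha_s .$$
By part 2 of Proposition 2.1, $|w_s|\le C_0/\sqrt n$ whenever $x_s\in[1/K,K]$. By induction, $|\alpha_s-\alpha|\le C_0n^{\varepsilon-1/2}$, so the recursion is well defined and the first claim holds.

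On $J_n^+$ we have $\ell_s(x_s)-\alpha=\sum_{j\ge0}H_jw_{s-j}$, and the right side is bounded by 1 for every $s$. Since $F^\lambda=(1-\zeta)^{r\lambda}G^\lambda$, summation by parts and part 3 of Proposition 2.1 give
$$e_n(x,\alpha)\le\|G\|_1^\lambda\,(Cr\lambda/n)^{r\lambda/2}+Ce^{-cn}\le(C_1r^3\lambda/n)^{r\lambda/2}+Ce^{-cn}.$$
With $r=\lfloor(n/(e^2C_1\lambda))^{1/3}\rfloor$ the first term is at most $e^{-r\lambda}$, and $r\lambda\ge c\omega_n$. ∎

**Remark 4.1.** Since $x_s\to z$ uniformly, this test has the same consistency properties and the same limiting local power as the original one. Running the recursion at level $\alpha-e^{-c\omega_n}$ makes the level at most $\alpha$ throughout $I$.

## 5 Lower bounds for arbitrary critical values

### 5.1 Very accurate tests are few

Here a test is a function $\chi(S_n,N_n)$ with values in $\{0,1\}$, and its *pattern* is its restriction to $J_n\times\mathbb Z$.

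**Proposition 5.1.** *There is a constant $C_2$ with the following property. Let $C_2\omega_n\le D\le n^{2/3}$, and let $\mathcal T$ be a set of tests such that:*

- *any two of the level functions differ by at most $e^{-D}$ on $I$;*
- *for each $s\in J_n$, the acceptance sets $\{m:\chi(s,m)=0\}$, $\chi\in\mathcal T$, are nested and contained in $\{|Z_n|\le K+1\}$.*

*Then $\mathcal T$ has at most $\exp(2C_2n\log^2n/D)$ patterns.*

*Proof.* Let $d=\lceil C_2n\log n/D\rceil$. There are fewer than $n$ acceptance sets for each $s$. So it suffices to show that two tests $\chi,\chi'\in\mathcal T$ which agree at the first $d$ points of $J_n$ agree on all of $J_n$.

Otherwise let $s_0$ be the first point of disagreement, let $\theta_0$ have mean $s_0/n$, and put
$$y_j=E_{\theta_0}\big[(\chi-\chi')I_{\{S_n=s_0+j\}}\big],\qquad Y(w)=\sum_jy_je^{jw}.$$
Then $y_{-1}=\dots=y_{-d}=0$ and $\sum|y_j|\le1$. Nestedness and part 1 of Proposition 2.1 give $|y_0|\ge c/n$.

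Let $\bar v$ be the largest variance on $I$, and let $\delta^2=D/(24n\bar v)$, which tends to 0. For real $w$ with $|w|\le2\delta$,
$$Y(w)=E_{\theta_0}\big[e^{w(S_n-s_0)}\big]\;E_{\theta_0e^w}[\chi-\chi'],$$
and the first factor is at most $e^{n\bar vw^2/2}\le e^{D/12}$. Thus $|Y|\le e^{D/12-D}$ on $[-2\delta,2\delta]$. Moreover $|Y|\le e^{D/12}$ on the disc $|w|\le2\delta$.

In either half-disc, the harmonic measure of the diameter at a point $it$ with $|t|\le\delta$ is at least $1-\frac4\pi\arctan\frac12>\frac13$. By the two-constants theorem (Ransford, 1995, Section 4.3),
$$|Y(it)|\le e^{-D/4},\qquad|t|\le\delta .$$

Let $T_d$ be the Chebyshev polynomial, let $b=\cos(\delta/2)$, and define
$$\Pi(t)=2b^de^{idt/2}\,T_d\big(\cos(t/2)/b\big).$$
This is a polynomial of degree $d$ in $e^{it}$ with constant term 1. For $\delta\le|t|\le\pi$ we have $|\Pi|\le2b^d\le2e^{-d\delta^2/8}$. For all $t$ we have $|\Pi|\le2(1+\sqrt{1-b^2})^d\le2e^{d\delta/2}$. Therefore
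$$\frac cn\le|y_0|=\Big|\frac1{2\pi}\int_{-\pi}^{\pi}Y(it)\Pi(t)\,dt\Big|\le2e^{-d\delta^2/8}+2e^{d\delta/2-D/4}.$$

Now $d\delta^2\ge C_2\log n/(24\bar v)$. Since $\omega_n^{3/2}=\sqrt n\log n$ and $D\ge C_2\omega_n$, also $d\delta\le2D/\sqrt{24\bar vC_2}$. For large $C_2$ the right side above is at most $2n^{-2}+2e^{-D/8}$, a contradiction. ∎

### 5.2 A fixed family

**Proposition 5.2.** *There is a constant $C$ such that, for Lebesgue almost every $\alpha$, $e_n^*(\alpha)\ge\exp(-C\sqrt n\log n)$ for all large $n$.*

*Proof.* Let $D=\sqrt n\log n$ and $L=(2C_2+2)D$. Cover $]0,1[$ by at most $3e^D$ cells of length $e^{-D}/2$. The calibrations having $e_n(x,\alpha)<e^{-L}$ for some $\alpha$ in a given cell satisfy the conditions of Proposition 5.1. Hence they have at most $e^{2C_2D}$ patterns.

A pattern determines the level at a fixed point of $I''$ up to $Ce^{-cn}$, so it confines $\alpha$ to an interval of length $4e^{-L}$. The set of $\alpha$ with $e_n^*(\alpha)<e^{-L}$ therefore has measure at most $12e^{-D}$. The Borel–Cantelli lemma concludes the proof. ∎

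### 5.3 Almost every family

The previous argument exploits a single free parameter. Letting the weights vary supplies enough parameters to reach the rate of Section 4.

**Proposition 5.3.** *Let $\epsilon>0$ and $\max I<\rho<R$, and let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. Consider the power series family with weights*
$$a_k+\epsilon U_k\rho^{-k},\qquad k\ge0,$$
*together with its own statistic $Z_n$. There is a non-random constant $C$ such that, almost surely, for all large $n$,*
$$\inf_{0<\alpha<1}e_n^*(\alpha)\ge e^{-C\omega_n}.$$
*Consequently, almost surely, $\log(1/e_n^*(\alpha))$ has exact order $n^{1/3}(\log n)^{2/3}$ for every $\alpha$ with $1/K<z<K$.*

*Proof.* Take $I^+\subset\,]0,\rho[$. The previous estimates are then uniform over all values of the $U_k$. The infimum is measurable, since rational levels and eventually constant rational calibrations suffice. Put
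$$D=\lceil C_3\omega_n\rceil,\qquad M=\lfloor\kappa D\rfloor,\qquad L=C_4D,$$
where $\kappa\in\,]0,1[$ will be chosen small, then $C_3$ large, then $C_4$ large.

Condition on all the $U_k$ except $u=(U_D,\dots,U_{D+M})$. A superscript $u$ refers to the resulting family. The family with $u=0$ is the *reference* family, and it defines $J_n$. Since $\theta/\rho$ is bounded away from 1, there is $c_1>0$ such that, for all $u$:

- the laws of the sample under $u$ and under $0$ differ by at most $e^{-c_1D}$ in total variation, for $\theta\in I$;
- $\psi^u$ and $\sigma^u$ differ from $\psi^0$ and $\sigma^0$ by at most $e^{-c_1D}$ on $\mu^0(I)$.

Fix $\alpha$. Call $(u,\chi)$ *good* if $\chi=I_{\{|Z_n^u|>x_{S_n}\}}$ for some calibration $x$ whose error in the family $u$ is less than $2e^{-L}$.

*Step 1: good pairs have few patterns.* Regard $\log\theta$ and the logarithm of the weight of zero as natural parameters. At a fixed mean, the derivative of $\psi$ with respect to the latter is
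$$\mathrm{Var}[I_{\{X=0\}}]-\mathrm{Cov}[X,I_{\{X=0\}}]^2/v=\sigma^2 .$$
Given $s$ and the other weights, the values of $U_0$ for which $s\in J_n$ form an interval. On it, $\psi^0(s/n)$ has derivative in $[c,C]$ with respect to $U_0$.

A union bound over $s\le Cn$ shows that, outside an event of probability $O(n^{-3})$, the number $2n\psi^0(s/n)$ is at distance more than $n^{-4}$ from $\mathbb Z$ for every $s\in J_n$. Assume that this holds. Then the ordering of the integers by their distance from $n\psi^u(s/n)$ is the same for all $u$. Hence the acceptance sets of all good pairs are nested, and they are contained in $\{|Z_n^0|\le K+1\}$.

In the reference family, the level functions of good pairs differ by at most $4e^{-L}+2e^{-c_1D}\le e^{-c_1D/2}$. Choose $C_3\ge1$ with $c_1C_3/2\ge C_2$. Since $n\log^2n\le D^3$, Proposition 5.1 shows that good pairs have at most $e^{CD^2}$ patterns.

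In Steps 2 and 3 we prove that two good pairs $(u,\chi)$ and $(u',\chi')$ with the same pattern satisfy
$$\|u-u'\|_\infty\le e^{CD-L},\tag{4}$$
with $C$ free of $C_4$.

*Step 2: choice of the parameter.* Let $u\ne u'$ and write $W=A^{u'}-A^u=\zeta^DV(\zeta)$, where $\deg V\le M$. There is $\theta\in I''$ such that
$$|V(\zeta)|\le|V(\theta)|\,e^{CM|\zeta-\theta|}\qquad\text{for all }\zeta\in\mathbb C,\tag{5}$$
with $C$ depending only on $I''$.

To see this, rescale $I''$ to $[-1,1]$ and let $\theta$ maximize $|V(y)|(1-y^2)^M$ there. Bernstein's lemma (Ransford, 1995, Section 5.5) states that a polynomial of degree $k$ bounded by 1 on $[-1,1]$ is bounded at $\zeta$ by $|\zeta+\sqrt{\zeta^2-1}|^k$, with the branch of modulus at least 1. It gives
$$\max_{[-1,1]}|V|\le4^M\max_{[-1/2,1/2]}|V|\le(16/3)^M(1-\theta^2)^M|V(\theta)| .$$
Hence $1-\theta^2\ge3/16$, and so $\log|\zeta+\sqrt{\zeta^2-1}|\le C|\zeta-\theta|$ for all $\zeta$. Then (5) follows by applying the lemma to $V(\zeta)(1-\zeta^2)^M$ when $|\zeta-\theta|\le1/20$, and to $V$ otherwise.

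By (5) and Cauchy's inequality on $|\zeta|=\rho$,
$$|W(\theta)|\ge e^{-CD}\|u-u'\|_\infty.\tag{6}$$
Now expand
$$\frac{W(\theta(1+y))}{W(\theta)}=(1+y)^D\,\frac{V(\theta+\theta y)}{V(\theta)}=\sum_{j=0}^{D+M}b_jy^j .$$
For small $\kappa$, this is at most $e^{2D|y|}$ in modulus. Cauchy's inequality, applied to it and to its second factor, gives
$$b_0=1,\qquad|b_j|\le(2eD/j)^j,\qquad b_2\ge\tbinom D2-CDM-CM^2\ge D^2/4.\tag{7}$$

*Step 3: the level reacts to the perturbation.* Keep $\theta$ and $\chi$ fixed. For $t\in[0,1]$, let $E_t$, $P_n$, $\xi$ and $\eta$ refer to the family $A_t=A^u+tW$. The polynomial $W$ has no constant term, and adding an observation equal to $k\ge1$ acts on $P_{n-1}$ as $(1+\nabla)^k$. Writing $\langle\cdot,\cdot\rangle$ for summation over $\mathbb Z^2$, we obtain
$$\frac d{dt}E_t[\chi]=\frac{nW(\theta)}{A_t(\theta)}\,\Gamma_t,\qquad
\Gamma_t=\sum_{j\ge1}b_j\langle\chi,\nabla^jP_{n-1}\rangle+\langle\chi,P_{n-1}-P_n\rangle.\tag{8}$$

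Let $\widetilde O$ denote bounds up to powers of $\log n$. The region $|\xi|,|\eta|\le\log n$ contains $\widetilde O(n)$ lattice points, and the mass outside it is smaller than any power of $1/n$. Put $\gamma_1=v^{-1/2}$ and $\gamma_2=\psi'/\sigma$, which is bounded away from zero. Taking differences in (1) gives, in the $\ell^1$ norm,
$$\begin{aligned}
P_{n-1}&=P_n+\widetilde O(n^{-1/2}),\\
\sqrt n\,\nabla P_{n-1}&=(\gamma_1\xi+\gamma_2\eta)P_n+\widetilde O(n^{-1/2}),\\
n\,\nabla^2P_{n-1}&=\big((\gamma_1\xi+\gamma_2\eta)^2-\gamma_1^2-\gamma_2^2\big)P_n+\widetilde O(n^{-1/2}).
\end{aligned}\tag{9}$$

The level function of $\chi$ in the family $A_t$ is within $Ce^{-c_1D}$ of $\alpha$ on $I$, and its third derivative in $\log\theta$ is $O(n^{3/2})$. Finite differences with step $n^{-3}$ show that its first two derivatives are $O(1)$ on $I''$. These derivatives are $\sqrt{nv}\,E_t[\chi\xi]$ and $nv\,E_t[\chi(\xi^2-1)]$. Hence
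$$E_t[\chi\xi]=O(n^{-1/2}),\qquad E_t[\chi(\xi^2-1)]=O(n^{-1}).$$

In the above region $Z_n^u=\eta+\widetilde O(n^{-1/2})$. So, for each $s$, the test $\chi$ coincides there with $I_{\{|\eta|>x_s\}}$ except at $\widetilde O(1)$ values of $m$. Summing (1) over $m$ first and using the symmetry of $\varphi$, we find
$$E_t[\chi\eta]=\widetilde O(n^{-1/2}),\qquad E_t[\chi\xi\eta]=\widetilde O(n^{-1/2}),$$
$$E_t[\chi(\eta^2-1)]=E_t[2x_{S_n}\varphi(x_{S_n})]+\widetilde O(n^{-1/2})\ge c .$$
The last inequality uses $x_s\in[1/K,K]$. By (9), it follows that
$$\langle\chi,\nabla P_{n-1}\rangle=\widetilde O(n^{-1}),\qquad\langle\chi,\nabla^2P_{n-1}\rangle\ge c/n .$$

By (7) and part 3 of Proposition 2.1, the terms with $j\ge3$ in (8) add up to at most $\sum_{j\ge3}(CD/\sqrt n)^j$ in modulus. Since $D=\widetilde O(n^{1/3})$ and $D\ge n^{1/3}$,
$$\Gamma_t\ge\frac{cD^2}{n}-\widetilde O\Big(\frac Dn\Big)-O\Big(\frac{D^3}{n^{3/2}}\Big)-\widetilde O(n^{-1/2})\ge\frac{cD^2}{2n}.$$
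Integrating (8) over $t$ gives $|E^{u'}_\theta\chi-E^u_\theta\chi|\ge c|W(\theta)|$.

On the other hand, both pairs are good, they share their pattern and $\theta\in I''$. The same difference is therefore at most $4e^{-L}+Ce^{-cn}\le5e^{-L}$. With (6), this proves (4).

*Step 4: conclusion.* By Step 1 and (4), the vectors $u$ occurring in good pairs are covered by $e^{CD^2}$ cubes of side $e^{CD-L}$ in dimension $M+1\ge\kappa D$. Their conditional probability is at most
$$\exp\big(CD^2-\kappa(C_4-C)D^2\big)\le e^{-D^2}$$
if $C_4$ is large.

If $e_n^*(\alpha')<e^{-L}$ for some $\alpha'$, then there is a good pair for one of the at most $2e^L$ values $\alpha\in e^{-L}\mathbb Z\cap[0,1]$. The exceptional event of Step 1 does not depend on $\alpha$. So this happens with probability at most $O(n^{-3})+2e^{L-D^2}$, which is summable.

The Borel–Cantelli lemma gives the lower bound, and Proposition 4.1 gives the final statement. ∎

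## 6 The bounds for some families of distributions

The shifted Borel family with parameter $\lambda<1$ has $a_k=(k+1)^k/(k+1)!$ and $\theta=\lambda e^{-\lambda}$. The Geometric family has $a_k=1$. The Bell family has $a_k=B_k/k!$, where $B_k$ is the $k$-th Bell number, and the Poisson family has $a_k=1/k!$.

For each of them, the original test has error of exact order $n^{-1/2}$. For almost every $\alpha$ with $1/K<z<K$ and all large $n$,
$$\exp(-C\sqrt n\log n)\le e_n^*(\alpha)\le\exp\big(-cn^{1/3}\log^{2/3}n\big).$$
By Proposition 5.3, the right side gives the true order of the exponent for families arbitrarily close to each of the four, uniformly in total variation on $I$.

In the Geometric case $\psi'=-(1+\mu)^{-2}$ and $\sigma^2=\mu^2/(1+\mu)^3$. Thus the obstruction found in Section 3 occurs around every rational mean other than 2.

## 7 Discussion

The normal approximation for the zero-frequency test cannot be improved in order by the parametric bootstrap, or by any uniformly Lipschitz correction of the critical value. Irregular corrections do much better, but their accuracy also has a limit. No method for choosing bounded critical values from the sample mean, however computationally intensive, can guarantee an error below $\exp(-Cn^{1/3}\log^{2/3}n)$ for every power series family, where $C$ is the constant of Proposition 5.3.

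The results are asymptotic, and nothing is claimed for small samples or near the ends of the parameter space. The lower bounds do not cover tests which imitate randomization through other features of the sample, such as the order of the observations. Finally, for a prescribed family such as the Geometric one, the gap between the exponents $1/3$ and $1/2$ is not closed here.
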